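# The Two-Thirds Threshold: Learning the Bayes Classifier When Noise Rates Cannot Be Identified

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning with noisy labels reach the Bayes classifier by knowing the noise rates, by assuming enough to identify them, or by restricting the noise and the labels. We determine how uncertain the clean labels may be if none of this is done. For any number $K$ of classes, any class priors and any unknown invertible noise matrix, the noisy data determine the Bayes classifier, up to class names, whenever every class is the Bayes label somewhere and the Bayes label always has clean probability at least some constant above $2/3$. At $2/3$ this fails for every $K$. The noise matrix itself remains unidentifiable. We give a polynomial-time plug-in rule, and a *group peer loss* whose empirical minimizer converges at the fast rate $\tilde O(d/N)$ over any class of Natarajan dimension $d$. Its error grows only linearly with violations of the assumption. Finally, with no assumption on the clean distribution, $\Theta(K/\varepsilon^2)$ clean labels are necessary and sufficient for excess risk $\varepsilon$, however ill-conditioned the noise.

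## 1. Introduction

Training labels are often produced by annotators whose error rates are unknown. Liu and Guo (2020) asked whether one can still obtain the classifier that clean labels would have given. Their peer loss achieves this for two balanced classes, and for more balanced classes under a special form of noise. For unequal priors, its optimal weight $\alpha^*$ depends on the noise rates. General noise matrices and instance-dependent noise were left open.

The usual way to handle a general matrix is to estimate it. This requires an identifiability assumption, typically that every class has *anchor points* whose clean label is certain. Without such an assumption, substantially different matrices can explain the same data.

In this paper we show that these competing explanations can be forced to agree on every decision. The condition is a classical bounded-noise condition: at each instance, the clean label differs from the Bayes label with probability at most $\rho$. With a known noise matrix, every $\rho<1/2$ allows learning at a fast rate. With an unknown matrix, the threshold is exactly $1/3$.

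Our contributions are the following.

1. We prove that the threshold is $\rho=1/3$ for every $K\ge2$ (Theorems 1 and 2). Below it, a parameter-free procedure built from linear programs turns a sufficiently accurate estimate of the noisy posterior into the Bayes classifier.
2. We introduce the group peer loss and prove a distribution-free fast rate for it (Theorem 3). A rigidity lemma extends the guarantee to arbitrary clean distributions and misspecified hypothesis classes (Theorem 4). The model includes unknown instance-dependent noise.
3. Beyond the threshold, we show that $O(1/\varepsilon^2)$ clean labels per class replace knowledge of all $K(K-1)$ noise rates, and that this is optimal (Theorems 5 and 6).

### 1.1. Related Work

**Learning from Noisy Labels.** Loss correction requires the noise matrix (Natarajan et al., 2013; Patrini et al., 2017). The matrix is identifiable from anchor points or irreducibility (Liu and Tao, 2016; Katz-Samuels et al., 2019), or from sufficiently scattered posteriors (Li et al., 2021). Under our assumption it is not identifiable in general.

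Selecting anchors by linear programming is an idea from separable matrix factorization (Arora et al., 2012), which needs nearly pure points. The dominant-topic condition of Bansal et al. (2014) resembles ours, but is used together with catchwords and nearly pure documents.

**More Recent Works.** Zhu et al. (2024) show that diagonally dominant noise can be ignored when clean labels are deterministic, and that only symmetric noise can be ignored for all clean distributions. De Juan et al. (2026) bound the error of a matrix estimator without anchor points, with a bias that does not vanish.

Hendrycks et al. (2018) estimate the matrix from trusted labels. Closest to Theorem 5 is Lee et al. (2021): under conditional independence, a regression of an auxiliary target gives features on which about $K$ clean labels suffice for least squares. We borrow this idea, but compete in 0-1 risk with an arbitrary class that need not approximate any posterior.

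**Peer Prediction.** Peer loss derives from correlated agreement (Shnayder et al., 2016). The determinant loss of Xu et al. (2019) is invariant to every invertible noise matrix. It recovers the true classifier up to names when $\rho=0$. Example 1 shows that both losses can fail at every $\rho>0$.

## 2. Preliminaries

Let $(X,Y)\sim\mathcal D$ on $\mathcal X\times[K]$. Vectors are rows, $e_i$ is the $i$-th unit vector, and $\Sigma_K$ is the probability simplex. Write $\eta(x)\in\Sigma_K$ for the clean posterior, $f^*(x)=\arg\max_i\eta_i(x)$ for the Bayes classifier, and $R(f)=\mathbb P(f(X)\ne Y)$ for the risk. The letter $c$ denotes a sufficiently large absolute constant. We make the usual measurability assumptions.

### 2.1. Learning with Noisy Labels

The learner sees $N$ independent copies of $(X,\tilde Y)$, where
$$\mathbb P(\tilde Y=j\mid Y=i,X)=T_{ij}.$$
The matrix $T$ is unknown, and we assume only that it is invertible. The noisy posterior is $\tilde\eta=\eta T$. Put
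$$\Gamma=\max_j\|e_jT^{-1}\|_1\ge1 .$$
None of our algorithms uses $\Gamma$.

**Definition 1.** $\mathcal D$ is *$\rho$-confident* if $\max_i\eta_i(X)\ge1-\rho$ almost surely.

For $K=2$ this is the condition of Massart and Nédélec (2006). It also describes instance-dependent noise. Regard $f^*(x)$ as the truth. It is first replaced, with probability at most $\rho$ and in a way that depends arbitrarily on $x$, and the result passes through $T$.

Confidence does not identify $T$. For example, if $\eta(x)=e_{f^*(x)}A$, then deterministic labels with noise matrix $AT$ produce the same data.

An arbitrary $T$ may permute the classes, so we use the pseudometric
$$\mathrm{dis}(f,g)=\min_{\pi}\mathbb P\big(f(X)\ne\pi(g(X))\big),$$
where $\pi$ ranges over permutations. It bounds the difference in risk after renaming. Section 4.4 recovers the names.

### 2.2. Peer Loss

The expected 0-1 peer loss of a classifier $f$ is $-\operatorname{tr}\Delta(f)$, where
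$$\Delta(f)_{ij}=\mathbb P(f(X)=i,\tilde Y=j)-\mathbb P(f(X)=i)\,\mathbb P(\tilde Y=j).$$
Following Liu and Guo, $\mathrm{Sgn}(\Delta)=I$ means that the positive entries of $\Delta$ are exactly the diagonal ones.

**Example 1.** Let $K=2$, $\det T>0$ and $0<\rho<1/3$. Let $\eta_1(X)$ equal $\rho$, $1$ and $0$ with probabilities $1/2$, $\rho/4$ and $1/2-\rho/4$. Peer loss and the determinant loss both maximize the covariance between $\mathbf 1\{f=1\}$ and $\eta_1$, the latter in absolute value. They therefore threshold $\eta_1$ at its mean $3\rho/4$, and return a classifier with $\mathrm{dis}(f,f^*)=1/2$.

## 3. Learning with Noisy Labels: a Geometric Approach

Linear relations among posteriors are unchanged by an invertible $T$. We show that these relations determine the Bayes labels.

### 3.1. Impure Anchors Induce the Bayes Classifier

For $\rho<1/3$, set
$$\gamma=1-3\rho,\qquad \tau=\gamma/16,\qquad \mathcal C_i=\{(1-\rho)e_i+\rho u:\ u\in\Sigma_K\}.$$
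A vector in $\mathbb R^K$ has *type $i$* if its $\ell_1$ distance from $\mathcal C_i$ is at most $\tau$.

**Lemma 1.** Let $I\subseteq[K]$, let $a_k$ have type $k$ for each $k\in I$, and let $v$ have type $i\in I$. There is a unique $\alpha\in\mathbb R^I$ such that $\sum_k\alpha_ka_k$ agrees with $v$ on the coordinates in $I$. Moreover:

- (a) $\|\alpha\|_1<3$.
- (b) $\alpha_i>\alpha_k$ for all $k\ne i$.
- (c) If $b_k$ has type $k$ for each $k\in I$, then $(\sum_k\alpha_kb_k)_i\ge\rho+9\tau$.

**Plug-in rule.** Let $h:\mathcal X\to\Sigma_K$ be an estimate of $\tilde\eta$.

1. List the values of $h$ at $m$ fresh unlabeled points.
2. While some listed vector is a linear combination of the others with coefficients of $\ell_1$ norm at most $3$, delete it.
3. To classify $x$, expand $h(x)$ in the surviving vectors and output the index of the largest coefficient.

Step 2 takes at most $m^2$ linear programs. If the survivors are not a basis, the output is arbitrary.

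**Theorem 1.** Let $\rho<1/3$ and $\mathbb P(f^*(X)=i)\ge p>0$ for all $i$. Let $B$ be the set of $x$ at which $\max_i\eta_i(x)<1-\rho$ or $\|h(x)-\tilde\eta(x)\|_1>\tau/\Gamma$. With probability at least
$$1-m\,\mathbb P(X\in B)-Ke^{-mp},$$
the plug-in rule equals a fixed renaming of $f^*$ at every $x\notin B$.

For a $\rho$-confident distribution, taking $h=\tilde\eta$ shows that the noisy distribution determines $f^*$ up to names. Uniform accuracy $\tau/\Gamma$ already gives exact recovery.

### 3.2. The Threshold Is Sharp

**Theorem 2.** For every $K\ge2$ there are two problems $(\mathcal D,T)$ and $(\mathcal D',T')$ with the same noisy distribution such that:

- both are $1/3$-confident, and every Bayes class has mass at least $2/(3K)$;
- all diagonal entries of $T$ and $T'$ are at least $2/3$;
- their Bayes classifiers are at distance at least $3/10$ in $\mathrm{dis}$.

For $K\ge3$ both have uniform class priors. Consequently, at every sample size, every learner has expected excess risk at least $1/20$ on one of them, even after the best renaming.

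## 4. Group Peer Loss

The plug-in rule needs an estimate of the posterior. We now use only a hypothesis class $\mathcal F$ of classifiers, and $\eta$ may be arbitrarily complicated.

### 4.1. Peer Groups

**Peer samples.** Given $f,g\in\mathcal F$, the *peer group* of sample $k$ consists of all samples $l$ with $f(x_l)=f(x_k)$ and $g(x_l)=g(x_k)$. Let $\bar y_k^{f,g}$ be the average of $e_{\tilde y_l}$ over this group.

**Group peer loss.** Define
$$\hat L(f)=\min_{S\in\mathbb R^{K\times K}}\ \max_{g\in\mathcal F}\ \frac1N\sum_{k=1}^N\mathbf 1\big\{\bar y_k^{f,g}S\text{ does not have type }f(x_k)\big\}.$$
The classifier $f$ proposes a correction $S$, and a competitor $g$ splits its classes into groups. A sample is charged when its corrected group does not confirm the prediction of $f$.

**ERM with group peer loss.** Let $\hat f$ minimize $\hat L$ among the $f\in\mathcal F$ that assign at least $pN/2$ samples to every class. If there is none, $\hat f$ is arbitrary. The only parameters are $\rho<1/3$ and $p>0$.

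### 4.2. Property of Group Peer Loss

At the population level the loss is invariant to noise, because $TS$ ranges over all matrices as $S$ does. The difficulty is that a wrong classifier might justify itself with a wrong $S$. The next lemma rules this out.

**Lemma 2 (Rigidity).** Let $E\subseteq[K]\times[K]$ be a bipartite graph in which $z$ of the $2K$ vertices are isolated. Suppose that each edge $(i,j)$ carries vectors $a_{ij}$ of type $i$ and $b_{ij}$ of type $j$, and that $b_{ij}=a_{ij}M$ for a single matrix $M$. Then there are a permutation $\pi$ and a set $J\subseteq[K]$ with
$$|J|\le 11z/\gamma$$
such that every edge $(i,j)$ with $i\notin J$ has $j=\pi(i)$.

When $z=0$, the two labelings coincide up to names. Each missing class damages only $O(1/\gamma)$ others, whatever $K$ and $M$ are.

### 4.3. Optimality and Generalization

Let $\Pi(N)$ be the largest number of labelings that $\mathcal F$ induces on $N$ points. If $\mathcal F$ has Natarajan dimension $d$, then $\log\Pi(N)\le d\log(NK^2)$ (Natarajan, 1989). Put
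$$\Lambda=K^3+\log\Pi(2N)+\log(1/\delta).$$

**Theorem 3 (Optimality guarantee).** Let $\mathcal D$ be $\rho$-confident with $\rho<1/3$. Suppose $f^*\in\mathcal F$ and $\mathbb P(f^*(X)=i)\ge p$ for all $i$. If $N\ge c\Gamma^2\Lambda/(\gamma^2p)$, then with probability at least $1-\delta$,
$$\mathrm{dis}(\hat f,f^*)\le\frac{c\,\Gamma^2\Lambda}{(1-3\rho)^2N}.$$

For a general distribution, measure the violation of confidence by
$$\nu(f)=\mathbb E\big[(1-\rho-\eta_{f(X)}(X))_+\big].$$

**Theorem 4 (Approximate optimality guarantee).** Let $\mathcal D$ be arbitrary. Fix $f\in\mathcal F$ with $p\le\mathbb P(f(X)=i)\le\kappa p$ for all $i$, let $N\ge c\log(K/\delta)/p$, and put
$$\mathcal E=\frac{\nu(f)}{\gamma}+\frac{\Gamma^2\Lambda}{\gamma^2N}.$$
With probability at least $1-\delta$,
$$\mathrm{dis}(\hat f,f)\le c\kappa\,\mathcal E/\gamma .$$
If $c\,\mathcal E\le p$, then on the same event $\mathrm{dis}(\hat f,f)\le c\,\mathcal E$.

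Several points are worth noting.

1. The order $\Gamma^2d/N$ is necessary even for known symmetric binary noise (Simon, 1996). For fixed $K$ and $\rho$, ignorance of the noise thus costs at most a logarithmic factor in the worst-case rate.
2. The coefficient of $\nu(f)$ does not involve $T$, and involves $K$ only through the imbalance $\kappa$.
3. A term of order $\nu(f)/\gamma$ is unavoidable; see the end of the proof of Theorem 2.
4. In Theorem 3, when $d$ is finite, one can set $\gamma=p=1/\log N$. This removes both parameters and keeps the rate $\tilde O(1/N)$ for large $N$.

### 4.4. Naming the Classes

**Lemma 3.** Suppose $\mathrm{Sgn}(\Delta(f))=I$, and let $\Delta_0=\min_i\Delta(f)_{ii}$. If $\mathrm{dis}(\hat f,f)\le\Delta_0/4$, then the renaming of $\hat f$ closest to $f$ has smaller expected peer loss than every other renaming, by at least $\Delta_0$.

By Hoeffding's inequality, $O((K\log K+\log(1/\delta))/\Delta_0^2)$ held-out noisy samples then determine the names. For $K=2$ and nonconstant $f^*$, the sign condition follows from $T_{12}+T_{21}<1$ (Liu and Guo, 2020, Lemma 1). Under their sign condition, the whole procedure therefore uses no clean label.

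## 5. Weighted Correction beyond the Threshold

By Theorem 2, extra information is necessary in general. Liu and Guo suggest tuning their weight $\alpha$ on validation data. With $K$ classes the weight becomes a $K\times K$ matrix, and a parameter count suggests $K^2/\varepsilon^2$ clean labels. Estimating and inverting $T$ instead gives an error that grows with $\Gamma$. Both costs can be avoided.

Suppose an expert reveals the clean labels at $n$ indices $k_1,\dots,k_n$, drawn independently and uniformly from $[N]$. Let $\mathbf Y$, $\tilde{\mathbf Y}$ and $\mathbf G_g$ be the $N\times K$ matrices whose $k$-th rows are $e_{y_k}/\sqrt N$, $e_{\tilde y_k}/\sqrt N$ and $e_{g(x_k)}/\sqrt N$. Let $P_U$ be the orthogonal projection onto a subspace $U\subseteq\mathbb R^N$, and $P_g$ the projection onto the column space of $\mathbf G_g$.

1. Start with $U=\{0\}$. Maintain $H=P_U\tilde{\mathbf Y}$ and $Q=H^\top H+I/N$.
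2. While some $g\in\mathcal F$ violates $\tilde{\mathbf Y}^\top P_g\tilde{\mathbf Y}\preceq2Q$, add the columns of $\mathbf G_g$ to $U$.
3. With subscripts denoting rows, set $\hat B=\frac Nn\sum_{t=1}^nH_{k_t}^\top\mathbf Y_{k_t}$ and $\hat S=Q^{-1}\hat B$.
4. Output $\hat g\in\mathcal F$ maximizing $\frac1N\sum_k\hat S_{\tilde y_k,\,g(x_k)}$.

**Theorem 5.** For every $\mathcal D$, every $\mathcal F$ and every invertible $T$,
$$\mathbb E R(\hat g)-\inf_{g\in\mathcal F}R(g)\le\sqrt{\frac{8K}{n}}+c\,\Gamma\sqrt{\frac{K\log(N+1)\,(K^2+\log\Pi(N))}{N}} .$$

The conditioning of the noise and the size of the class affect only the number of noisy samples required.

**Theorem 6.** For every $K\ge2$ there is a finite class $\mathcal F$ with the following property. For all $N$ and $n\ge 1$, every learner in this model has expected excess risk at least
$$\tfrac1{18}\min\big\{1,\sqrt{\lfloor K/2\rfloor/n}\big\}$$
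on some problem in which every $T_{ii}\ge0.7$.

## 6. Conclusion and Discussion

Noise rates are unnecessary for learning the Bayes classifier when clean labels are more than two-thirds reliable, and no smaller constant suffices. In general, they can be replaced by $\Theta(K/\varepsilon^2)$ clean labels.

Theorems 3–5 are statistical results: they search over $\mathcal F$, and we claim no efficient implementation. We have not optimized the $K^3$ term or the dependence on $\gamma$, and we report no experiments. For large $K$, it remains open to find the threshold when only the gap between the two most likely classes is bounded below.

## Proof for Lemma 2

*Step 1: there is a matching of size at least $K-z$.* Take an inclusion-minimal set $E_0\subseteq E$ covering the $2K-z$ non-isolated vertices. By minimality, each edge of $E_0$ has an endpoint belonging to no other edge of $E_0$. Writing $\iota_e\in\{0,1\}^{2K}$ for the incidence vector of $e$, we get
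$$\Big\|\sum_{e\in E_0}\beta_e\iota_e\Big\|_1\ge\|\beta\|_1\qquad\text{for all }\beta .$$
By the definition of type, $(a_e,b_e)=(1-\rho)\iota_e+w_e$ with $\|w_e\|_1\le2(\rho+\tau)$.

Suppose $\sum_{e\in E_0}\beta_ea_e=0$. Multiplying by $M$ gives $\sum_{e\in E_0}\beta_eb_e=0$, so
$$(1-\rho)\|\beta\|_1\le2(\rho+\tau)\|\beta\|_1 .$$
Since $1-3\rho>2\tau$, this forces $\beta=0$. The vectors $a_e\in\mathbb R^K$, $e\in E_0$, are therefore independent, and $|E_0|\le K$.

A graph with $2K-z$ vertices and at most $K$ edges has at least $K-z$ components. Choosing one edge in each component of $E_0$ gives the matching.

Permute the right-hand labels, and the columns of $M$, so that the matching is $\{(k,k):k\in I\}$ with $|I|\ge K-z$.

*Step 2: few matched classes have another edge.* Let $I'$ be the set of $i\in I$ that have an edge $(i,j)$ with $j\ne i$, and fix one such edge for each. Apply Lemma 1 to $v=a_{ij}$ and the vectors $a_{kk}$, $k\in I$. With the resulting coefficients $\alpha$, define
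$$r_i=\sum_{k\in I}\alpha_kb_{kk}-b_{ij}=\Big(\sum_{k\in I}\alpha_ka_{kk}-a_{ij}\Big)M .$$

The vector in parentheses vanishes on $I$. Hence all the $r_i$ lie in the span of the at most $z$ rows of $M$ indexed outside $I$. By Lemma 1(a),
$$\|r_i\|_1\le4(1+\tau)\le5.$$
Since $b_{ij}$ has type $j\ne i$, its $i$-th coordinate is at most $\rho+\tau$. Lemma 1(c) gives
$$(r_i)_i\ge8\tau=\gamma/2 .$$

We finish with the trace argument of Fan and Hoffman (1954). The matrix $((r_i)_l)_{i,l\in I'}$ has rank at most $z$. Its absolute row sums are at most $5$, so its eigenvalues have modulus at most $5$. Its trace therefore satisfies $|I'|\gamma/2\le5z$.

Take $J=I'\cup([K]\setminus I)$. Then $|J|\le10z/\gamma+z\le11z/\gamma$. ∎

# Appendix

## Proof for Lemma 1

Put $s=1-\rho$. Write
$$a_k=se_k+\rho u_k+\epsilon_k,\qquad v=se_i+\rho u+\epsilon,$$
where $u,u_k\in\Sigma_K$ and $\|\epsilon\|_1,\|\epsilon_k\|_1\le\tau$.

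The restriction of $\sum_k\alpha_ka_k$ to $I$ has $\ell_1$ norm at least $(1-2\rho-\tau)\|\alpha\|_1$. This gives existence and uniqueness, and
$$\|\alpha\|_1\le\frac{1+\tau}{1-2\rho-\tau}<3,$$
because $3(1-2\rho-\tau)=1+2\gamma-3\tau$. This proves (a).

On the coordinates in $I$,
$$s(\alpha-e_i)=\rho u-\rho\sum_k\alpha_ku_k+\epsilon',\qquad\|\epsilon'\|_1\le4\tau .$$
Define
$$\mu=\sum_k(\alpha_k)_+,\qquad\lambda=1+\sum_k(-\alpha_k)_+,\qquad t=\min\{1,(\alpha_i)_+\}.$$
The positive and negative parts of $\alpha-e_i$ have masses $\mu-t$ and $\lambda-t$. Comparing each with the right-hand side gives
$$s(\mu-t)\le\rho\lambda+4\tau,\qquad s(\lambda-t)\le\rho\mu+4\tau .\tag{1}$$
Add $\rho$ times the first inequality to $s$ times the second. Since $s+\rho=1$ and $\lambda\ge1$,
$$st\ge(1-2\rho)\lambda-4\tau=\rho\lambda+\gamma\lambda-4\tau\ge\rho\lambda+12\tau .\tag{2}$$
In particular $t>0$, so $\alpha_i\ge t$. For $k\ne i$, (1) and (2) give
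$$s\alpha_k\le s(\mu-t)<st\le s\alpha_i,$$
which proves (b).

Finally, decompose each $b_k$ in the same way as $a_k$. By (a) and (2),
$$\Big(\sum_k\alpha_kb_k\Big)_i\ge s\alpha_i-\rho(\lambda-1)-3\tau\ge\rho+9\tau .$$
This proves (c). ∎

## Proof for Theorem 1

With the stated probability, no sampled point lies in $B$ and every Bayes class is sampled. The procedure depends only on linear relations, so we may analyze it on the vectors $h(x)T^{-1}$. These have coordinate sum one, and have type $f^*(x)$ when $x\notin B$.

The last listed vector of class $i$ is never deleted. Suppose it were a combination of the others with coefficient norm at most $3$. The coefficients would sum to one, so their positive and negative masses would be at most $2$ and $1$. The other vectors have $i$-th coordinate in $[-\tau,\rho+\tau]$. The combination would thus have $i$-th coordinate at most
$$2\rho+3\tau<1-\rho-\tau,$$
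which is impossible for a vector of type $i$.

If more than $K$ vectors remain, choose one from each class. By Lemma 1(a) with $I=[K]$, any other vector can be deleted. The procedure therefore ends with exactly one vector per class. These form a basis, and Lemma 1(b) proves the claim. ∎

## Proof for Theorem 2

*The case $K=2$.* Take three equally likely points with $\eta_1=0,\frac13,\frac23$, and let $\eta_1'=\eta_1+\frac13$. Set
$$T=\begin{pmatrix}5/6&1/6\\1/3&2/3\end{pmatrix},\qquad T'=\begin{pmatrix}2/3&1/3\\1/6&5/6\end{pmatrix}.$$
Both problems have $\tilde\eta_1=\frac13+\frac12\eta_1$. Their Bayes classifiers differ exactly at the middle point, so their distance is $1/3$.

*The case $K=3$.* Take six equally likely points whose posteriors $\eta$ are the permutations of $(\frac23,\frac13,0)$. Let $Z$ be the cyclic shift matrix and $\mathbf 1$ the all-ones row. Set
$$\eta'=(\tfrac23\mathbf 1-\eta)Z,\qquad T=\tfrac13(2I+Z^{-1}),\qquad T'=\tfrac13(2I+Z).$$
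Then $\eta'$ also runs through the six permutations. Since $I+Z+Z^{-1}$ is the all-ones matrix,
$$3\eta'T'=\mathbf 1+\eta'(I-Z^{-1})=\mathbf 1+\eta(I-Z)=3\eta T .$$
One Bayes classifier groups the points by the position of $\frac23$ in $\eta$, and the other by the position of $0$. A class of the first shares at most half its mass with any class of the second.

*General $K\ge3$.* Use $b=\lfloor K/3\rfloor$ disjoint copies, each of mass $3/K$. Give each remaining class one point of mass $1/K$, with a deterministic and uncorrupted label. The Bayes classifiers are at distance at least $3b/(2K)\ge3/10$. All the noise matrices are strictly diagonally dominant, hence invertible.

A learner's output has the same law in both problems. By the triangle inequality, its expected distance from one of the Bayes classifiers is at least $3/20$. Every non-Bayes prediction costs at least $1/3$ in conditional risk, which gives $1/20$. ∎

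Using any number $b\le K/3$ of copies gives $\nu(f^*)=b\gamma/K$ for every $\rho<1/3$. The expected distance is then at least $3b/(4K)=\frac34\nu(f^*)/\gamma$, as claimed in Section 4.3.

## Proof for Theorems 3 and 4

Theorem 3 is the case $f=f^*$, $\nu(f)=0$ of Theorem 4. We prove Theorem 4 using four events, each of probability at least $1-\delta/4$.

*Step 1: the sample is typical for $f$.* By Chernoff's bound, each class of $f$ contains between $pN/2$ and $2\kappa pN$ samples. In particular, $f$ is eligible in the definition of $\hat f$. By Bernstein's inequality, the empirical version $\hat\nu$ of $\nu(f)$ satisfies
$$\hat\nu\le2\nu(f)+c\log(4/\delta)/N .$$

*Step 2: $f$ has small loss.* Take $S=T^{-1}$ and condition on $x_1,\dots,x_N$. The vectors
$$\xi_k=e_{\tilde y_k}T^{-1}-\eta(x_k)$$
are independent and centered. The distance from a probability vector $v$ to $\mathcal C_i$ is $2(1-\rho-v_i)_+$, which is convex in $v$. A charged group therefore satisfies at least one of the following:

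- (i) Its average of $2(1-\rho-\eta_{f(x_k)}(x_k))_+$ exceeds $\tau/2$.
- (ii) Its average of $\xi_k$ has $\ell_1$ norm above $\tau/2$.

Groups of kind (i) contain at most $4N\hat\nu/\tau$ samples in total.

For kind (ii), fix a labeling of the sample by some $g\in\mathcal F$. Fix also a collection of its at most $K^2$ groups, and a sign vector $\sigma\in\{\pm1\}^K$ for each chosen group. The number of such choices is at most
$$\Pi(N)(2^K+1)^{K^2}\le\Pi(N)e^{K^3}.$$
Each $\langle\sigma,\xi_k\rangle$ lies in an interval of length $2\Gamma$. If the chosen groups contain $r$ samples, Hoeffding's inequality bounds the probability that these terms sum to more than $\tau r/2$ by $\exp(-\tau^2r/(8\Gamma^2))$.

Take a union bound, and apply it to the groups of kind (ii) with the signs of their averages. For every $g$ simultaneously, those groups contain at most
$$\frac{8\Gamma^2}{\tau^2}\big(K^3+\log\Pi(N)+\log(4/\delta)\big)$$
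samples.

Thus there is $u\le c\,\mathcal E$ such that, with $S=T^{-1}$, the classifier $f$ is charged on at most $uN$ samples against every $g$. It follows that $\hat L(\hat f)\le u$. Let $\hat S$ attain the minimum in $\hat L(\hat f)$; it exists because the loss takes finitely many values.

*Step 3: rigidity on the sample.* Consider the nonempty groups $\{k:f(x_k)=i,\ \hat f(x_k)=j\}$, with average noisy labels $\bar y_{ij}$. Discard those charged to $f$ under $T^{-1}$ or to $\hat f$ under $\hat S$. At most $2uN$ samples are discarded.

The remaining groups satisfy Lemma 2 with
$$a_{ij}=\bar y_{ij}T^{-1},\qquad b_{ij}=\bar y_{ij}\hat S,\qquad M=T\hat S .$$
An isolated vertex is a class of $f$ or $\hat f$ whose samples, at least $pN/2$ of them, were all discarded. Each sample belongs to two vertices, so $z\le8u/p$.

Lemma 2 gives a permutation $\pi$ for which the empirical disagreement between $\hat f$ and $\pi\circ f$ is at most
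$$2u+2\kappa p\cdot\frac{11z}{\gamma}\le2u+\frac{176\,\kappa u}{\gamma}.$$
If $8u<p$, then $z=0$ and the bound is $2u$.

*Step 4: generalization.* The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies the following. For a family of sets with growth function $\mathcal S$, with probability at least $1-\delta/4$, every member $A$ satisfies
$$\mathbb P(A)\le2\hat{\mathbb P}(A)+\frac{4\big(\log\mathcal S(2N)+\log(16/\delta)\big)}{N},$$
where $\hat{\mathbb P}$ is the empirical measure. Apply this to the sets $\{g\ne\pi\circ f\}$, for which $\mathcal S(2N)\le K!\,\Pi(2N)$. The last term is $O(\Lambda/N)$, and both bounds follow. ∎

## Proof for Lemma 3

A permutation $\pi$ other than the identity moves at least two indices. By the sign condition,
$$\operatorname{tr}\Delta(\pi\circ f)=\sum_i\Delta(f)_{i,\pi(i)}\le\operatorname{tr}\Delta(f)-2\Delta_0 .$$
Writing $\tilde p_j=\mathbb P(\tilde Y=j)$, we also have
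$$\operatorname{tr}\Delta(g)=\mathbb E\big[\mathbf 1\{g(X)=\tilde Y\}-\tilde p_{g(X)}\big].$$
Changing $g$ on a set of mass at most $\Delta_0/4$ therefore changes this quantity by at most $\Delta_0/2$. Apply this to the best renaming of $\hat f$ and to any other one. A gap of at least $\Delta_0$ remains. ∎

## Proof for Theorem 5

Norms and inner products of matrices are Frobenius unless stated otherwise.

*The loop is short.* We use determinant doubling, as in the barycentric spanners of Awerbuch and Kleinberg (2008). After $g$ is added, the new matrix $Q'$ satisfies $Q'\succeq Q$ and $Q'\succeq\tilde{\mathbf Y}^\top P_g\tilde{\mathbf Y}$. Hence $Q'\not\preceq2Q$, and $\det Q'>2\det Q$. Since $I/N\preceq Q\preceq(1+1/N)I$ throughout, there are at most $m=\lceil K\log_2(N+1)\rceil$ rounds.

*The noise has small projections.* Let $\Xi=\tilde{\mathbf Y}T^{-1}-\mathbf Y$. Given the clean sample, its rows are independent and centered, with Euclidean norm at most $2\Gamma/\sqrt N$. For each fixed $A$ with $\|A\|=1$, the variable $\langle A,\Xi\rangle$ is thus sub-Gaussian with variance proxy $4\Gamma^2/N$.

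Let $W$ be the maximum of $\|P_V\Xi\|$ over subspaces $V$ spanned by the columns of $m$ matrices $\mathbf G_g$, with repetitions allowed. There are at most $\Pi(N)^m$ such subspaces. The unit matrices with columns in $V$ have a $\frac12$-net of size at most $5^{mK^2}$. The sub-Gaussian maximal inequality gives
$$\mathbb EW\le c\,\Gamma\sqrt{m\,(K^2+\log\Pi(N))/N}.\tag{3}$$
Both $\|P_U\Xi\|$ and every $\|P_g\Xi\|$ are at most $W$.

*The clean labels.* Given the full sample, $\hat B$ is an average of $n$ independent unbiased estimates of $H^\top\mathbf Y$. Each row of $\mathbf Y$ has squared norm $1/N$. So $W'=\|Q^{-1/2}(\hat B-H^\top\mathbf Y)\|$ satisfies
$$\mathbb E\,W'^2\le\frac1n\,\mathbb E\operatorname{tr}(Q^{-1}H^\top H)\le\frac Kn .\tag{4}$$

*Combining the bounds.* Put $D=\hat S-T^{-1}$. Since $H^\top H=H^\top\tilde{\mathbf Y}$ and $H^\top=H^\top P_U$,
$$QD=(\hat B-H^\top\mathbf Y)-H^\top P_U\Xi-T^{-1}/N .$$
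The operator norms of $Q^{-1/2}H^\top$ and $Q^{-1/2}$ are at most $1$ and $\sqrt N$, and $\|T^{-1}\|\le\Gamma\sqrt K$. Hence
$$\|Q^{1/2}D\|\le W'+W+\Gamma\sqrt{K/N}.$$

The objective in Step 4 of the algorithm is $\langle\mathbf G_g,\tilde{\mathbf Y}\hat S\rangle$, and the empirical clean accuracy is $\langle\mathbf G_g,\mathbf Y\rangle$. Using $\|\mathbf G_g\|=1$ and the stopping rule, their difference is at most
$$\|P_g\Xi\|+\|P_g\tilde{\mathbf Y}D\|\le W+\sqrt2\,\|Q^{1/2}D\|$$
in absolute value, for all $g\in\mathcal F$ at once. The empirical clean risk of $\hat g$ exceeds the minimum by at most twice this amount.

By symmetrization, empirical and true clean risks differ uniformly by at most $c\sqrt{\log(2\Pi(N))/N}$ in expectation. Together with (3) and (4), this proves the theorem. ∎

## Proof for Theorem 6

Let $b=\lfloor K/2\rfloor$ and $\varepsilon=\frac19\min\{1,\sqrt{b/n}\}$. Let $X$ be uniform on $[b]$, and let $\mathcal F$ contain all classifiers with $f(l)\in\{2l-1,2l\}$ for every $l$.

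For $\sigma\in\{\pm1\}^b$, define a problem as follows. Given $X=l$, the label $\tilde Y$ is uniform on $\{2l-1,2l\}$. The clean label lies in the same pair, and
$$\mathbb P(Y=2l-1\mid X=l,\tilde Y)=\begin{cases}\frac34+\sigma_l\varepsilon,&\tilde Y=2l-1,\\[2pt] \frac14+\sigma_l\varepsilon,&\tilde Y=2l.\end{cases}$$
Since $Y$ determines $X$, the noise is class-conditional. Its diagonal entries are
$$\frac{3/8\pm\varepsilon/2}{1/2\pm\varepsilon}\ge0.7 .$$
If $K$ is odd, the last class has mass zero and $T_{KK}=1$. In either case $T$ is invertible. We have $\eta_{2l-1}(l)=\frac12+\sigma_l\varepsilon$, so a non-Bayes prediction at $l$ costs at least $2\varepsilon$ in conditional risk.

The law of the noisy data does not depend on $\sigma$. Flipping one coordinate of $\sigma$ changes the law of one revealed triple $(X,\tilde Y,Y)$ by a KL divergence of at most
$$\frac1b\cdot\frac{(2\varepsilon)^2}{7/64}\le\frac{37\varepsilon^2}{b}.$$
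At most $n$ independent triples are revealed, so the total divergence is below $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under a uniform $\sigma$, any learner therefore misses the Bayes label at each $l$ with probability at least $1/4$. Its expected excess risk is at least $\varepsilon/2$ for some $\sigma$. ∎
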